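Claude

*Autonomous unpublished manuscript*

*Research article*

# A linearly convergent viscosity algorithm for convex bilevel problems with an error bound and a polyhedral inner solution set

**Abstract:** Viscosity methods solve convex bilevel problems by selecting one fixed point of a nonexpansive mapping. They are slow even when an arbitrary fixed point can be found at a linear rate. We show that this loss can be avoided when the fixed point set is polyhedral. Our algorithm uses only values of the mappings, stores a fixed number of vectors, and needs no constant except that of the contraction. For nonexpansive mappings on a Hilbert space satisfying NST-condition (I), it converges strongly. Under a local linear error bound, its error after $N$ evaluations is $O(N^{-1/2})$. If the fixed point set is also polyhedral near the solution, the same algorithm converges linearly, without weak sharp minima or strict complementarity. These rates are asymptotic and assume exact arithmetic. In infinite dimension and without polyhedrality, no deterministic algorithm can guarantee a rate better than $N^{-1/2}$. As an application, we obtain linear convergence to the minimum-norm solution of the LASSO, the logistic LASSO and the group LASSO, for every data matrix.

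**Keywords:** convex bilevel optimization; viscosity approximation; linear convergence; error bound; data classification

**Mathematics Subject Classification:** 47H10, 65K10, 90C25

## 1. Introduction

The training problem of a classifier may have many minimizers, and a second criterion is then used to choose among them. This leads to the convex bilevel problem whose *outer* level is

$$\min_{u\in\Lambda}\omega(u), \tag{1.1}$$

where $\omega$ is smooth and strongly convex, and whose *inner* level is

$$\Lambda=\operatorname*{arg\,min}_u\{\varphi(u)+\psi(u)\}, \tag{1.2}$$

where $\varphi,\psi$ are convex and $\varphi$ is smooth. For suitable $c,\gamma>0$, the mapping $T=\operatorname{prox}_{c\psi}(I-c\nabla\varphi)$ is nonexpansive with fixed point set $\mathfrak F(T)=\Lambda$, and $f=I-\gamma\nabla\omega$ is a contraction. The solution of (1.1) is the unique point $p$ with

$$p=P_{\mathfrak F(T)}f(p). \tag{1.3}$$

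We first recall the iterations used for (1.3). The iteration of Mann [1] finds some fixed point, but in general not $p$. Halpern [2] introduced an anchor, and Moudafi [3] replaced it by a contraction. Takahashi [4] treated a family of mappings by

$$u_{n+1}=\lambda_nf(u_n)+(1-\lambda_n)T_nu_n,\qquad \lambda_n\to0,\quad \sum\lambda_n=\infty. \tag{1.4}$$

In 2017, Sabach and Shtern [5] applied this scheme to (1.1) under the name BiG-SAM. To accelerate it, Shehu et al. [6] added an inertial term. Sae-jia and Suantai [7], whose paper is our starting point, proposed a scheme with two inertial terms for families satisfying NST-condition (I). They stated a strong convergence theorem, without a rate, and tested the scheme on the minimum-norm LASSO problem. More recently, Shehu [8] studied inertial selection with weights of order $n^{-2}$.

There is a simple obstacle to making (1.4) fast. The recursion gives

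$$\lambda_n\|f(p)-p\|\le\|u_{n+1}-p\|+\|u_n-p\|.$$

So the errors are not even summable unless $f(p)=p$. This remains true if $u_n$ on the right of (1.4) is replaced by a one-step or two-step inertial point with bounded coefficients.

Next, we recall what is known about rates. Without further assumptions, zero-respecting first-order methods have no uniform rate for the outer optimal value [9]. Suppose that the inner objective grows like $\operatorname{dist}(\cdot,\Lambda)^\alpha$. Chen et al. [10] reach accuracy $\varepsilon$ in $O(\varepsilon^{-(\alpha-1)/2}\log(1/\varepsilon))$ iterations. Song et al. [11] lower the exponent to $(\alpha-1)/(2\alpha)$ for a one-sided accuracy criterion. These bounds give linear convergence only for $\alpha=1$, the case of weak sharp minima, which excludes every LASSO problem with a nonzero solution.

Linear rates are also available when more information or more memory is used. Dykstra's method projects onto a polyhedron at a linear rate if its defining inequalities are given [12]. In $\mathbb R^d$, one can apply the ellipsoid method [13] to a regularized mapping, but it stores a $d\times d$ matrix and its rate deteriorates with $d$.

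For the inner problem alone, the plain iteration converges linearly under an error bound, and such a bound holds for the LASSO [14–16]. It is therefore natural to ask whether the *selected* solution can also be reached at a linear rate from values of $T_n$ and $f$.

We prove that it can, in any Hilbert space, if a local linear error bound holds and $\mathfrak F(T)$ is polyhedral near $p$ (Theorem 3.1). The mappings need not be piecewise affine or differentiable, and the polyhedron is unknown to the algorithm. To our knowledge, no such result was available. We also prove that the error bound alone is not enough (Theorem 3.3).

The algorithm has two phases. First, viscosity steps with *summable* geometric weights approach the optimal face at a linear rate, although they generally miss $p$. Second, we magnify the mappings about the point just found, with ratios of alternating sign. A negative ratio reflects the fixed point set, so the active inequalities act as equations.

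Several ingredients are borrowed. Geometric steps for sharp problems go back to subgradient methods [17]. The correction by a difference of two values of $f$ is modeled on EXTRA [18]. Unknown constants are handled by a form of Lepskii's principle [19], and the lower bound uses a resisting oracle [20].

Section 2 collects the preliminaries. Section 3 contains the algorithm and the main theorems. Section 4 applies them to classification models, and Section 5 concludes.

## 2. Materials and methods

Let $\mathcal H$ be a real Hilbert space. We write $B(x,R)$ for a closed ball and $P_C$ for the metric projection onto a nonempty closed convex set $C$. This projection is nonexpansive, and $\langle x-P_Cx,c-P_Cx\rangle\le0$ for all $c\in C$.

Let $T$ be nonexpansive, $S=(I+T)/2$ and $c\in\mathfrak F(T)$. Expanding $\|Tx-c\|^2\le\|x-c\|^2$ gives

$$\langle x-Sx,x-c\rangle\ge\|x-Sx\|^2,\qquad \|Sx-c\|^2\le\|x-c\|^2-\|x-Sx\|^2. \tag{2.1}$$

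**Definition 2.1.** [21] Let $T$ and $T_k$ be nonexpansive with $\emptyset\ne\mathfrak F(T)\subset\bigcap_k\mathfrak F(T_k)$. The family $\{T_k\}$ satisfies *NST-condition (I) with $T$* if, for every bounded sequence $\{x_k\}$, $\|x_k-T_kx_k\|\to0$ implies $\|x_k-Tx_k\|\to0$.

The implication also holds along subsequences, since the missing terms can be set equal to a fixed point.

**Definition 2.2.** A closed convex set $C$ is *polyhedral near* $p\in C$ if $C\cap B(p,R)=(p+K)\cap B(p,R)$ for some $R>0$ and some cone

$$K=\{v\in E:\langle a_i,v\rangle\le0,\ i\in\mathcal I\}. \tag{2.2}$$

Here $E$ is a closed subspace, $\mathcal I$ is a finite, possibly empty set, and the $a_i\in E$ are unit vectors.

Every polyhedron is polyhedral near each of its points. We shall use four known lemmas.

**Lemma 2.3.** [22] *If $T$ is nonexpansive, $x_k\rightharpoonup x$ and $\|x_k-Tx_k\|\to0$, then $x\in\mathfrak F(T)$.*

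**Lemma 2.4.** [23] *Let $\xi_k\ge0$ and $\xi_{k+1}\le(1-\alpha_k)\xi_k+\alpha_kq_k$, where $\alpha_k\in[0,1]$, $\sum\alpha_k=\infty$ and $\limsup q_k\le0$. Then $\xi_k\to0$.*

**Lemma 2.5.** [24] *For a consistent finite system of linear inequalities in $\mathbb R^d$, the distance of a point from the solution set is at most a constant times its largest violation of the inequalities.*

**Lemma 2.6.** [25] *Let the graph of $\Gamma:\mathbb R^d\rightrightarrows\mathbb R^d$ be a finite union of polyhedra, and let $\Gamma(\bar q)\ne\emptyset$. There is a constant $c$ such that $\operatorname{dist}(x,\Gamma(\bar q))\le c\|q-\bar q\|$ for all $q$ near $\bar q$ and all $x\in\Gamma(q)$.*

If the set $\Gamma(\bar q)$ in Lemma 2.6 is convex, then it is a polyhedron, as is every convex finite union of polyhedra [26].

The next lemma defines the geometric constant in our rate.

**Lemma 2.7.** *Let $K$ be as in (2.2), and let $\langle g,v\rangle\le0$ for all $v\in K$. Put*

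$$K_0=\{v\in K:\langle g,v\rangle=0\},\qquad V_{\mathcal J}=\{v\in E:\langle a_i,v\rangle=0,\ i\in\mathcal J\}.$$

*There is $h\ge1$ such that*

$$\|g\|\operatorname{dist}(v,K_0)\le-h\langle g,v\rangle\qquad(v\in K), \tag{2.3}$$

$$\operatorname{dist}(v,V_{\mathcal J})\le h\max\Big\{\operatorname{dist}(v,E),\ \max_{i\in\mathcal J}|\langle a_i,v\rangle|\Big\}\qquad(v\in\mathcal H,\ \mathcal J\subset\mathcal I). \tag{2.4}$$

*Proof.* Let $X=\operatorname{span}\{a_i\}$. Then $K=(K\cap X)+V_{\mathcal I}$ and $g\perp V_{\mathcal I}$. So (2.3) follows from Lemma 2.5, applied in $X$ to the system $\langle a_i,v\rangle\le0$, $-\langle g,v\rangle\le0$.

Next, $\operatorname{dist}(v,V_{\mathcal J})^2=\operatorname{dist}(v,E)^2+\|v'\|^2$, where $v'$ is the projection of $v$ onto $\operatorname{span}\{a_i:i\in\mathcal J\}$. On this finite-dimensional space, $\max_{i\in\mathcal J}|\langle a_i,\cdot\rangle|$ is a norm. Since there are finitely many $\mathcal J$, (2.4) follows. □

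## 3. Results

Throughout this section, $\{T_k\}$ is a family of nonexpansive mappings of $\mathcal H$ satisfying NST-condition (I) with $T$, and $f$ is a $\tau$-contraction with $\tau\in[0,1)$. We let $p$ be the solution of (1.3) and put

$$C=\mathfrak F(T),\quad S_k=\tfrac12(I+T_k),\quad g=f(p)-p,\quad \beta=1-\tau,\quad \theta=1-\tfrac\beta2.$$

Thus $\langle g,c-p\rangle\le0$ for all $c\in C$. The rates use the following two conditions.

**(A1)** There are $\kappa\ge1$ and $R>0$ such that $\operatorname{dist}(x,C)\le\kappa\|x-S_kx\|$ for all $k$ and all $x\in B(p,R)$.

**(A2)** The set $C$ is polyhedral near $p$.

By (2.1) and the triangle inequality, (A1) holds exactly when the steps $x\mapsto S_kx$ reduce the distance to $C$ by a fixed factor near $p$. Under (A2), $h$ denotes the constant of Lemma 2.7.

We start with the subroutine that produces the linear rate.

---

**Algorithm 1** Refinement $\mathcal R(z,t,m,L,J)$

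**Input:** $z\in\mathcal H$, $t\in(0,1]$, integers $m\ge2$ and $J\ge1$, and an even integer $L\ge2$. Set $\mu=1-1/m$ and $n=JL$.

**Phase 1.** For $k=1,\dots,2n$:

$$z\leftarrow S_k\big(z+t\mu^{k-1}(f(z)-z)\big).$$

**Phase 2.** Keep $z$ fixed, and set $u_0=z$ and $x=f(z)$. In round $j=1,\dots,J$, do the following.

(a) For $k=(j-1)L+1,\dots,jL$:

$$s_k=(-1)^kt\mu^{n-k},\qquad x\leftarrow z+\frac{S_k(z+s_k(x-z))-z}{s_k}.$$

(b) Set $u_j=x$, and then $x\leftarrow u_j+f(u_j)-f(u_{j-1})$.

**Output:** $u_J$.

---

The main algorithm runs a viscosity iteration. At times $N=2,4,8,\dots$ it tries several parameter choices in Algorithm 1, starting with the most cautious.

---

**Algorithm 2** Viscosity algorithm with refinement

**Initialize:** Take $z_1\in\mathcal H$ and set $\delta_1=0$.

**For** $k\ge1$:

$$t_k=\min\{1,2/(\beta k)\},\qquad z_{k+1}=S_k\big(z_k+t_k(f(z_k)-z_k)\big).$$

**For** $N=2,4,8,\dots$, as soon as $z_N$ is available:

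1. Set $\delta_N=\max\{\delta_{N/2}/\sqrt2,\ 3\|z_N-z_{N/2}\|\}$, $w=z_N$, $\delta=\delta_N$ and $i_N=\lfloor\frac16\log_2N\rfloor$.
2. For $i=i_N,i_N-1,\dots,1$ (no steps if $i_N=0$), set $J_i=\lfloor N/(i^28^i)\rfloor$ and update
$$w\leftarrow P_{B(w,\delta)}\,\mathcal R(z_N,t_N,4^i,8^i,J_i),\qquad \delta\leftarrow\theta^{J_i/2}.$$
3. Output $w_N=w$.

---

Algorithm 1 makes $3JL$ evaluations of the mappings $T_k$, and at most as many of $f$. Since $3\sum i^{-2}<5$, all the work up to the output $w_N$ takes at most $11N$ evaluations of each kind. Only a fixed number of vectors is stored.

**Theorem 3.1.** *Let $\{w_N\}$ be generated by Algorithm 2.*

*(1) The sequence $\{w_N\}$ converges strongly to $p$.*

*(2) If (A1) holds, then $\|w_N-p\|=O(N^{-1/2})$.*

*(3) If (A1) and (A2) hold, then for all sufficiently large $N$,*

$$\|w_N-p\|\le\exp\Big(-\frac{\beta N}{128\,Q^3(\log_2Q)^2}\Big),\qquad Q=\max\{11\kappa h,\ 2^{18}h/\beta^2\}.$$

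*Proof.* Both algorithms commute with translations, so we assume that $p=0$. Then $g=f(0)$.

**Step 1. The viscosity sequence.** Let $t\in(0,1]$ and $y=z+t(f(z)-z)$. Then $\|y-tg\|\le(1-\beta t)\|z\|$, and hence

$$\|S_ky\|\le\|y\|\le(1-\beta t)\|z\|+t\|g\|. \tag{3.1}$$

So $\{z_k\}$ and $y_k=z_k+t_k(f(z_k)-z_k)$ are bounded. Put $r_k=\|y_k-S_ky_k\|$. From (2.1) and $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, we get

$$\|z_{k+1}\|^2\le(1-\beta t_k)\|z_k\|^2+t_kq_k,\qquad q_k=2\langle g,y_k\rangle-r_k^2/t_k. \tag{3.2}$$

Suppose that $q_k\ge\varepsilon>0$ along a subsequence. Along it, $r_k^2=O(t_k)\to0$. By NST-condition (I) and Lemma 2.3, a further subsequence of $\{y_k\}$ converges weakly to some $c\in C$. Then $2\langle g,c\rangle\ge\varepsilon$, which is impossible. Thus $\limsup q_k\le0$, and Lemma 2.4 gives $z_k\to0$.

Now assume (A1). For large $k$ we have $\langle g,y_k\rangle\le\|g\|\operatorname{dist}(y_k,C)\le\kappa\|g\|r_k$, so $q_k\le\kappa^2\|g\|^2t_k$. Hence, for some constant $M$ and all large $k$,

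$$\|z_{k+1}\|^2\le(1-2/k)\|z_k\|^2+M/k^2.$$

After enlarging $M$, induction gives $\|z_k\|^2\le M/k$.

**Step 2. Proof of (1) and (2).** Each projection in Algorithm 2 moves $w$ by at most the current $\delta$. For $i\le i_N$ we have $8^i\le\sqrt N$, and so

$$J_i\ge\lfloor\sqrt N/(\log_2N)^2\rfloor. \tag{3.3}$$

It follows that $\|w_N-z_N\|\le\delta_N+o(1/N)$. Since $z_k\to0$, we have $\delta_N\to0$. This proves (1).

Under (A1), the number $\Delta=\sup_N\sqrt N\|z_N-z_{N/2}\|$ is finite by Step 1, and $\sqrt N\delta_N$ increases to $3\Delta$. This proves (2). Summing the differences $z_{2N}-z_N$, $z_{4N}-z_{2N},\dots$ also gives

$$\|z_N\|\le(1+\sqrt2)\Delta/\sqrt N\le\delta_N\quad\text{for all large }N. \tag{3.4}$$

From now on, assume (A1) and (A2), with the same $R$. If $\|x\|\le R$, the projections of $x$ onto $C$, $K$ and $K_0$ have norm at most $\|x\|$. Hence $\operatorname{dist}(x,C)=\operatorname{dist}(x,K)$ and $P_{K_0}x\in C$.

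Let $G=\|g\|$ if $g\ne0$, and $G=1$ otherwise. Put $d(x)=\operatorname{dist}(x,K_0)$ and

$$A=26\kappa^2hG,\quad m_0=104\kappa^2h^2,\quad R_0=\min\Big\{\frac R2,\frac G{4h}\Big\},\quad \bar t=\min\Big\{\frac12,\frac R{32A}\Big\}.$$

**Step 3. Viscosity steps approach the face $K_0$.** Let $\|z\|\le R_0$, $0<t\le\bar t$, $y=z+t(f(z)-z)$ and $z^+=S_ky$. We claim that

$$d(z^+)\le\max\{d(z),At\}-At/m_0. \tag{3.5}$$

Write $f(z)-z=g+e$. Then $\|e\|\le2\|z\|\le G/(2h)$ and $\|g+e\|\le3G/2$. Put $r=\|y-S_ky\|$. By (3.1), $\|y\|\le R$, so (A1) gives

$$\operatorname{dist}(z,K)\le\kappa r+\tfrac32tG.$$

If $g\ne0$, applying (2.3) to $P_Kz$ gives

$$\langle g,z\rangle\le G\operatorname{dist}(z,K)-\frac Gh\,d(P_Kz)\le2G\operatorname{dist}(z,K)-\frac Gh\,d(z).$$

The resulting bound on $\langle g,z\rangle$ also holds if $g=0$, because then $K_0=K$.

Now use (2.1) with $c=P_{K_0}z$, for which $\langle g,c\rangle=0$. Writing $d=d(z)$, we obtain

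$$\begin{aligned}
d(z^+)^2&\le d^2+2t\langle g,z\rangle+2t\|e\|d+\tfrac94t^2G^2-r^2\\
&\le d^2-\frac{tG}h\,d+4\kappa tGr-r^2+\tfrac{33}4t^2G^2\\
&\le d^2-\frac{tG}h\,d+13\kappa^2t^2G^2\\
&=d^2-\frac{4At}{m_0}\Big(d-\frac{At}2\Big)=:\Phi(d).
\end{aligned}$$

If $d\ge At$, then $\Phi(d)\le d^2-2Atd/m_0\le(d-At/m_0)^2$. If $d\le At$, convexity gives $\Phi(d)\le\max\{\Phi(0),\Phi(At)\}\le(At-At/m_0)^2$. This proves (3.5).

For large $k$, (3.5) applies to $z_k$ and $t_k$, and $t_k-t_{k+1}\le t_k/(2m_0)$. So $\xi_k=\max\{d(z_k)-At_k,0\}$ satisfies

$$\xi_{k+1}\le\max\{\xi_k-At_k/(2m_0),\,0\}.$$

Since $\sum t_k=\infty$, we conclude that

$$d(z_k)\le At_k\quad\text{for all large }k. \tag{3.6}$$

**Step 4. The refinement.** Suppose that the input of Algorithm 1 satisfies

$$m\ge m_0,\qquad 2^{18}mh/\beta^2\le L\le4^J, \tag{3.7}$$

$$t\le\bar t,\qquad \|z\|+mtG\le R_0,\qquad d(z)\le At. \tag{3.8}$$

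We shall prove that

$$\|u_j\|\le b_j:=2A\theta^j\qquad(0\le j\le J). \tag{3.9}$$

By (3.1) and (3.8), every point $z$ of Phase 1 lies in $B(0,R_0)$. By (3.5), its distance from $K_0$ after $k$ steps is at most $At\mu^k$. From here on, $z$ denotes the last of these points, and $z^*=P_{K_0}z$. Thus

$$\|z^*\|\le R/2,\qquad \|z-z^*\|\le At\mu^{2n}.$$

Let $x_k$ be the value of $x$ just before step $k$ of Phase 2. For this phase, put

$$y_k=z+s_k(x_k-z),\qquad v_k=(y_k-S_ky_k)/s_k.$$

Step $k$ replaces $x_k$ by $x_k-v_k$. The updates (b) telescope, so

$$x_k=f(u_{j-1})-\sum_{l<k}v_l\qquad\text{for }k\text{ in round }j. \tag{3.10}$$

We can also write

$$y_k=(1-s_k)z^*+s_k\tilde x_k,\qquad \tilde x_k=x_k+\frac{1-s_k}{s_k}(z-z^*).$$

Since $t\mu^n\le|s_k|\le\frac12$, $\mu^L\le e^{-L/m}\le\frac18$ and $\theta\ge\frac12$, we have

$$\|\tilde x_k-x_k\|\le2A\mu^n\le2A\,8^{-J}\le b_J/L=:\eta. \tag{3.11}$$

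*The corrections are almost normal to the nearby faces.* For $0<\rho\le R/2$, define

$$\mathcal J(\rho)=\{i\in\mathcal I:\langle a_i,z^*\rangle\ge-\rho\},\qquad V(\rho)=V_{\mathcal J(\rho)}.$$

Let $w\in V(\rho)$, $\|w\|\le\rho/2$ and $|s|\le\frac12$. The point $(1-s)z^*+w$ lies in $K\cap B(0,R)$, and hence in $C$. Taking $s=0$ and both signs of $w$, and recalling that $\langle g,z^*\rangle=0$, we get

$$g\perp V(\rho). \tag{3.12}$$

Put $D_k=\langle v_k,\tilde x_k\rangle$. The first inequality in (2.1), at $y_k$ and with $c=(1-s_k)z^*+w$, reads

$$s_k^2D_k-s_k\langle v_k,w\rangle\ge s_k^2\|v_k\|^2.$$

Taking first $w=0$ and then all admissible $w$, we obtain

$$\|v_k\|^2\le D_k,\qquad \|P_{V(\rho)}v_k\|\le2|s_k|D_k/\rho. \tag{3.13}$$

By (3.11) and (3.13), the same quantity $D_k$ measures the progress of step $k$:

$$\|x_k-v_k\|^2\le\|x_k\|^2-D_k+2\eta\sqrt{D_k}\le\|x_k\|^2-\tfrac12D_k+2\eta^2. \tag{3.14}$$

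*The induction.* Clearly $\|u_0\|\le b_0$. Suppose that (3.9) holds for all indices less than $j$, and put $b=b_{j-1}$.

Every round $i\le j$ starts at a point of norm at most $3b_{i-1}$. For $i=1$, this follows from $\|f(z)\|\le\|z\|+\|g\|\le2G$. For $i\ge2$, it follows from

$$\|u_{i-1}+f(u_{i-1})-f(u_{i-2})\|\le b_{i-1}+\tau(b_{i-1}+b_{i-2})\le3b_{i-1}.$$

Since $2L\eta^2\le b_{i-1}^2$, (3.11) and (3.14) give

$$\sum_{k\text{ in round }i}D_k\le20b_{i-1}^2,\qquad \|\tilde x_k\|\le4b_{i-1}\ \text{ in round }i. \tag{3.15}$$

In particular, $\|y_k\|\le\frac34R+8At\le R$, so (A1) applies at these points.

Define

$$W_k=\sum_{l<k}\frac{|s_l|}{|s_k|}D_l=\sum_{l<k}\mu^{k-l}D_l.$$

Consider the sum of $W_k$ over round $j$. An index $l$ in round $j$ contributes at most $mD_l$. An index $l$ in round $j-i$, where $i\ge1$, contributes at most $m\mu^{(i-1)L}D_l$. As $b_{j-i-1}\le2^ib$, (3.15) yields

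$$\sum_{k\text{ in round }j}W_k\le20mb^2\Big(1+\sum_{i\ge1}4^i8^{1-i}\Big)=180mb^2. \tag{3.16}$$

Put $\lambda=\beta/(32h)$. We claim that each odd $k$ in round $j$ satisfies at least one of

$$\text{(i) }\|x_k\|\le\Big(\tau+\frac\beta4\Big)b,\qquad \text{(ii) }W_k>\frac{\beta\lambda b^2}{16},\qquad \text{(iii) }D_k+D_{k+1}>\frac{\lambda^2b^2}{4\kappa^2}.$$

Suppose that (ii) and (iii) fail. Choose $\rho=\lambda b|s_k|\le R/2$ and $V=V(\rho)$. By (3.10), (3.12) and (3.13),

$$\|P_Vx_k\|\le\|f(u_{j-1})-f(0)\|+\frac{2W_k}{\lambda b}\le\Big(\tau+\frac\beta8\Big)b. \tag{3.17}$$

Let $l\in\{k,k+1\}$. Both indices belong to round $j$, since $L$ is even. By (3.13), $\|v_l\|\le\lambda b/(2\kappa)$. Also $\eta\le\lambda b/2$. Together with (A1), this gives

$$\|\tilde x_l-x_k\|\le\lambda b,\qquad \operatorname{dist}(y_l,K)\le\tfrac12|s_l|\lambda b.$$

Since $z^*\in K\subset E$, we get $\operatorname{dist}(\tilde x_k,E)\le\lambda b/2$, and so $\operatorname{dist}(x_k,E)\le3\lambda b/2$. For $i\in\mathcal J(\rho)$, the inequality $|s_l|\ge|s_k|$ gives

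$$s_l\langle a_i,\tilde x_l\rangle=\langle a_i,y_l\rangle-(1-s_l)\langle a_i,z^*\rangle\le\tfrac12|s_l|\lambda b+\tfrac32\rho\le2|s_l|\lambda b.$$

The numbers $s_k$ and $s_{k+1}$ have opposite signs. Hence $|\langle a_i,x_k\rangle|\le3\lambda b$ for all $i\in\mathcal J(\rho)$. By (2.4), $\operatorname{dist}(x_k,V)\le3h\lambda b\le\beta b/8$. Combined with (3.17), this gives (i) and proves the claim.

By (3.16), at most $92160\,mh/\beta^2$ indices in round $j$ satisfy (ii). By (3.15), at most $81920\,\kappa^2h^2/\beta^2\le788\,m/\beta^2$ odd indices satisfy (iii). The round contains $L/2\ge2^{17}mh/\beta^2$ odd indices, so one of them satisfies (i). Applying (3.14) from that index to the end of the round, we obtain

$$\|u_j\|\le\big(\tau+\beta/4+\sqrt{2/L}\big)b\le\theta b=b_j.$$

This proves (3.9).

**Step 5. Proof of (3).** Let $i_0=\lceil\log_2Q\rceil$, and let $N$ be large. For $i_0\le i\le i_N$, the parameters $m=4^i$, $L=8^i$ and $J=J_i$ satisfy (3.7), because $2^i\ge Q$ and $J_i\ge\lfloor8^i/i^2\rfloor\ge2i$.

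Moreover, $mt_N\le N^{1/3}t_N\to0$. By Step 1 and (3.6), condition (3.8) therefore holds for all these $i$ once $N$ is large. By (3.9) and (3.3),

$$\|\mathcal R(z_N,t_N,4^i,8^i,J_i)\|\le2A\theta^{J_i}\le\theta^{J_i/2}\qquad(i_0\le i\le i_N).$$

The first ball $B(w,\delta)$ contains $0$ by (3.4). Projection onto a ball containing $0$ does not increase the norm. Hence, inductively, $\|w\|\le\theta^{J_i/2}$ after the update with index $i\ge i_0$, and the next ball again contains $0$.

Each of the remaining $i_0-1$ updates moves $w$ by at most $\theta^{J_{i_0}/2}$. Therefore

$$\|w_N\|\le i_0\theta^{J_{i_0}/2}\le i_0\exp(-\beta J_{i_0}/4).$$

Since $i_0^28^{i_0}<32Q^3(\log_2Q)^2$, assertion (3) follows. □

**Remark 3.2.** (a) Suppose that $\kappa$ and $h$ are known. Fix one sufficiently large $N$, and take the least $m$ and $L$ allowed by the lower bounds in (3.7). By (3.9), one call of Algorithm 1 from $(z_N,t_N)$ reaches accuracy $\varepsilon$ with $O(\kappa^2h^3\beta^{-3}\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$. The dependence on $\kappa$ and $\varepsilon$ is the same as in the standard bound for Mann's iteration, which finds only some fixed point.

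(b) Conditions (A1) and (A2) hold whenever $T_k=T$ is a nonexpansive mapping of $\mathbb R^d$ that has a fixed point and is piecewise affine with finitely many polyhedral pieces. This follows from Lemma 2.6 with $\Gamma=(I-T)^{-1}$ and $\bar q=0$.

Next, we show that (A2) cannot be omitted and that the order in Theorem 3.1(2) is the best possible. Take $T_k=T$ and $f\equiv a$, so that $p=P_{\mathfrak F(T)}a$.

A *deterministic algorithm* receives $a$ and produces queries $x_n$ and outputs $\hat x_n$. Here $x_n$ is an arbitrary function of $a,Tx_1,\dots,Tx_{n-1}$, and $\hat x_n$ is an arbitrary function of $a,Tx_1,\dots,Tx_n$. We call $T$ a *retraction* if $T^2=T$. A nonexpansive retraction satisfies (A1) on the whole space with $\kappa=2$.

**Theorem 3.3.** *Let $\mathcal H$ be infinite-dimensional, and fix a deterministic algorithm.*

*(1) For every unit vector $a$ and every $n$, there is a nonexpansive retraction $T$ onto a finite intersection of half-spaces containing $0$ such that $\|\hat x_n-p\|\ge1/(2\sqrt{n+1})$.*

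*(2) For every positive sequence $\varepsilon_n=o(n^{-1/2})$, there are $a\in\mathcal H$ and a nonexpansive retraction $T$ such that $\limsup_n\|\hat x_n-p\|/\varepsilon_n=\infty$.*

*Proof.* (1) Put $M=2n+1$ and $e_0=a$. For an orthonormal system $e_0,\dots,e_M$, write $\xi_i=\langle x,e_i\rangle$. Let $U_i$ exchange the coordinates $\xi_0$ and $\xi_i$ if $\xi_0>\xi_i$, and leave $x$ unchanged otherwise. Then $U_i=2P_{\{\xi_0\le\xi_i\}}-I$ is nonexpansive.

The mapping $T=U_M\cdots U_1$ moves the least of these coordinates to position $0$. It is therefore a retraction onto the cone

$$C=\{x:\xi_0\le\xi_i,\ 1\le i\le M\}.$$

We have $p=(e_0+\dots+e_M)/(M+1)$. Indeed, all constraints are active at this point, and $a-p=\sum_i(e_0-e_i)/(M+1)$ is normal to $C$ there.

If $x\perp e_k,\dots,e_M$, then coordinate $0$ is nonpositive after $U_k$ has been applied. No later exchange occurs, so $Tx=U_k\cdots U_1x$.

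We now choose the vectors while the algorithm runs. After the query $x_k$, where $k\le M$, take a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$, to $x_1,\dots,x_k$ and to $\hat x_1,\dots,\hat x_{k-1}$. Return $U_k\cdots U_1x_k$. By the preceding observation, these answers agree with the final $T$. Since $\hat x_n\perp e_{n+1},\dots,e_M$,

$$\|\hat x_n-p\|\ge\frac{\sqrt{n+1}}{2n+2}=\frac1{2\sqrt{n+1}}.$$

(2) Choose $n_1<n_2<\cdots$ with $\varepsilon_{n_j}\sqrt{n_j+1}\le4^{-j}$. Write $\mathcal H$ as an orthogonal sum of infinite-dimensional subspaces $\mathcal H_j$. Take unit vectors $e_0^j\in\mathcal H_j$, and put $a=\sum_j2^{-j}e_0^j$.

Carry out the construction of (1) in all $\mathcal H_j$ simultaneously, with $M_j=2n_j+1$, using the components of the queries and outputs. After query $M_j$, the mapping on $\mathcal H_j$ is fixed. All these mappings preserve norms, so their direct sum $T$ is a well-defined nonexpansive retraction. The component in $\mathcal H_j$ gives

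$$\|\hat x_{n_j}-p\|\ge\frac{2^{-j}}{2\sqrt{n_j+1}}\ge2^{j-1}\varepsilon_{n_j}.\qquad\square$$

We now return to problem (1.1) in $\mathbb R^d$.

**Assumption 3.4.** *The function $\omega$ is $\sigma$-strongly convex with $L_\omega$-Lipschitz gradient. The function $\varphi$ is convex with $L_\varphi$-Lipschitz gradient, $\psi$ is proper, lower semicontinuous and convex, and $\Lambda\ne\emptyset$.*

**Assumption 3.5.** *We have $\varphi(u)=\ell(\mathbf Hu)+\langle b,u\rangle$, where $\mathbf H$ is any matrix and $b\in\mathbb R^d$. The function $\ell$ has a Lipschitz gradient and is strongly convex on bounded convex sets. The function $\psi$ is either piecewise linear-quadratic, or a group norm $\sum_{\mathcal G}\alpha_{\mathcal G}\|u_{\mathcal G}\|_2$ over a partition of the coordinates with all $\alpha_{\mathcal G}>0$.*

**Theorem 3.6.** *Let Assumption 3.4 hold. Let $c_k,c\in(0,2/L_\varphi)$ with $c_k\to c$, and let $0<\gamma\le2/(\sigma+L_\omega)$. Run Algorithm 2 with*

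$$T_k=\operatorname{prox}_{c_k\psi}(I-c_k\nabla\varphi),\qquad f=I-\gamma\nabla\omega,\qquad \tau=\sqrt{1-\frac{2\gamma\sigma L_\omega}{\sigma+L_\omega}}.$$

*Then $w_N$ converges to the solution $p$ of (1.1). If Assumption 3.5 also holds, there is $\zeta\in(0,1)$ such that $\|w_N-p\|\le\zeta^N$ for all large $N$.*

*Proof.* The mapping $f$ is a $\tau$-contraction [5]. The mappings $T_k$ are nonexpansive and satisfy NST-condition (I) with $T=\operatorname{prox}_{c\psi}(I-c\nabla\varphi)$ [27]. Equation (1.3) is the optimality condition of (1.1), so Theorem 3.1(1) gives convergence.

It remains to verify (A1) and (A2) under Assumption 3.5. We include the argument, which is that of [14, 15].

Since $\ell$ is strictly convex, $\mathbf Hu=\mathbf Hp$ on $\Lambda$. With $\bar q=-\nabla\varphi(p)$ and $Z=(\partial\psi)^{-1}(\bar q)$, it follows that

$$\Lambda=\{u\in Z:\mathbf Hu=\mathbf Hp\}.$$

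We claim that $Z$ is a polyhedron and that, for some constant $M_1$,

$$\operatorname{dist}(u,Z)\le M_1\|q-\bar q\|\quad\text{if }q\in\partial\psi(u)\text{ and }(u,q)\text{ is near }(p,\bar q). \tag{3.18}$$

If $\psi$ is piecewise linear-quadratic, the graph of $\partial\psi$ is a finite union of polyhedra [26]. As $Z$ is convex, the claim follows from Lemma 2.6.

For a group norm, $q\in\partial\psi(u)$ means that $\|q_{\mathcal G}\|\le\alpha_{\mathcal G}$ and $u_{\mathcal G}=\|u_{\mathcal G}\|q_{\mathcal G}/\alpha_{\mathcal G}$ for every group. If $\|\bar q_{\mathcal G}\|<\alpha_{\mathcal G}$, the corresponding factor of $Z$ is $\{0\}$, and $u_{\mathcal G}=0$ for $q$ near $\bar q$. Otherwise the factor is the ray through $\bar q_{\mathcal G}$, and its distance from $u_{\mathcal G}$ is at most $\|u_{\mathcal G}\|\|q_{\mathcal G}-\bar q_{\mathcal G}\|/\alpha_{\mathcal G}$. This proves the claim, and hence (A2).

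For $x$ near $p$, put

$$x^+=T_kx,\qquad v=(x-x^+)/c_k,\qquad q=v-\nabla\varphi(x)\in\partial\psi(x^+).$$

Since $\inf c_k>0$, the pair $(x^+,q)$ is near $(p,\bar q)$ uniformly in $k$. Let $\bar x=P_\Lambda x$ and $e=\|x-\bar x\|$. By Lemma 2.5, (3.18) and the Lipschitz continuity of $\nabla\ell$,

$$e\le M_2\big(\|v\|+\|\mathbf H(x-\bar x)\|\big), \tag{3.19}$$

where $M_2$ does not depend on $k$ or $x$.

Let $\nu>0$ be a modulus of strong convexity of $\ell$ near $\mathbf Hp$. The monotonicity of $\partial\psi$ gives

$$\nu\|\mathbf H(x-\bar x)\|^2\le\langle\nabla\varphi(x)-\nabla\varphi(\bar x),x-\bar x\rangle\le\langle v,x^+-\bar x\rangle+c_kL_\varphi e\|v\|\le3e\|v\|.$$

Substituting in (3.19) gives $e\le M_2(\|v\|+\sqrt{3e\|v\|/\nu})$. Hence $e\le M_3\|v\|$ for a constant $M_3$, which yields (A1). Theorem 3.1(3) completes the proof. □

## 4. Application in data classifications

We apply Theorem 3.6 to the extreme learning machine used in [7]. Let $(x_i,y_i)$, $1\le i\le s$, be training samples with labels $y_i\in\{-1,1\}$. Once the weights and biases of $d$ hidden nodes are fixed, their outputs on the samples form a matrix $\mathbf H\in\mathbb R^{s\times d}$. The output weights are chosen by

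$$\min_{u\in\Lambda}\tfrac12\|u\|_2^2,\qquad \Lambda=\operatorname*{arg\,min}_{u\in\mathbb R^d}\{\ell(\mathbf Hu)+\psi(u)\}. \tag{4.1}$$

The model of [7] is the LASSO, with $\ell(v)=\|v-y\|_2^2$ and $\psi=\lambda\|\cdot\|_1$, where $\lambda>0$. We also allow the logistic loss $\ell(v)=\sum_i\log(1+e^{-y_iv_i})$, and any group norm as in Assumption 3.5.

**Corollary 4.1.** *For each of these losses and regularizers, every matrix $\mathbf H$ and every starting point, Algorithm 2 with the mappings of Theorem 3.6 converges linearly to the solution of (4.1). The inner and outer objective values converge linearly to their optimal values.*

*Proof.* The inner objective is continuous and coercive, so $\Lambda\ne\emptyset$. Both losses have a bounded, continuous, positive definite Hessian. Thus Assumptions 3.4 and 3.5 hold, and Theorem 3.6 applies. Both objectives are finite and convex, hence Lipschitz near $p$. □

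The linear rates based on weak sharp minima do not cover this model. Indeed, let $p\ne0$. Then $\mathbf Hp\ne0$, since otherwise $0$ would have a smaller inner value. Along the line $(1+t)p$, the distance to $\Lambda$ is therefore at least a positive multiple of $|t|$. The inner objective is smooth in $t$ near $0$ and minimal at $0$, so it grows only by $O(t^2)$.

## 5. Conclusions

Under a local linear error bound, the point selected by the viscosity method can be computed at a linear rate whenever the fixed point set is polyhedral near it. The same algorithm converges strongly under NST-condition (I) alone. With only the error bound it has order $N^{-1/2}$, which is optimal for deterministic algorithms in infinite dimension.

The results are theoretical, and no numerical experiments are reported. The linear rate starts after a number of steps that depends on the problem. Theorem 3.3(1) shows that no linear bound can be uniform over all polyhedral problems with a given $\kappa$. Our constants are large, and Algorithm 1 divides by exponentially small numbers, so an implementation would need increasing precision. It remains open to find a numerically stable version and to determine the best rate for fixed point sets with curved faces.

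## Use of AI tools declaration

This article was written by an AI system.
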